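# Learning by Analogy from Rank Alone: The Minimax Cost of a Transferable Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an MDP with $S$ states and $A$ actions, a model that supports $\epsilon$-optimal planning for every reward costs about $S^2A/\epsilon^2$ samples. Sun and Huang proposed inferring dynamics by analogy when, for each destination state, the state-by-action matrix of transition probabilities has rank $r$. Their analysis also needs incoherence, a bounded condition number and a bounded diameter, and its bound does not fall below $S^2A/\epsilon^2$. We show that rank alone suffices, and we determine how much it saves. With a simulator and $r\ge2$, the minimax cost of learning all transition distributions is
$$\widetilde\Theta\Big(\frac{S^{3/2}A+rS(S+A)}{\epsilon^2}\Big)$$
at every accuracy below an absolute constant. Our algorithm runs in polynomial time and does not know $r$. The same rate holds for online reward-free exploration, up to a polynomial in the horizon. We also determine the worst-case cost over all model classes of a given size. It can be polynomially larger, so counting parameters does not explain the rate above.

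**Keywords:** Model-based reinforcement learning; Reward-free exploration; Spectral method; Sample complexity

## 1 Introduction

A model-based reinforcement learning (RL) agent estimates the dynamics of its environment and plans in the estimate. One reason to pay for a model is reuse: when the reward changes, the agent can plan again without new data. In a tabular MDP, a model that serves every reward requires about $S/\epsilon^2$ observations of each state-action pair [2, 3].

Sun and Huang [1] asked whether an agent can lower the cost of its model by analogy. For each destination $j$, they arrange the probabilities $p(j\mid s,a)$ in an $S\times A$ *dynamic matrix* and assume that it has rank at most $r$. Their Greedy Inference Model (GIM) fills in these matrices by matrix completion.

The assumption is unusual because every destination has its own factors. For example, group the states into twins $(i,+),(i,-)$ and set
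$$p((i,\pm)\mid s,a)=\frac{1\pm u_i(s)v_i(a)}{S},\qquad u_i(s),v_i(a)\in\{-1,1\}.$$
Every dynamic matrix has rank at most two. Yet the full transition matrix and the action-value matrices can have rank of order $\min\{S,A\}$, so the later theory of low-rank RL does not apply.

Three difficulties stand between this assumption and a saving.

- *Exceptions.* Without incoherence, one pair can behave unlike all others while the ranks stay small.
- *Irregular data.* The pairs that remain unresolved can form an arbitrary pattern, and inference must work on that pattern.
- *Navigation.* An online agent must reach those pairs before it can afford a tabular model.

We address them with the Certified Inference Model (CIM). It infers a transition distribution for each unresolved pair, tests each inference cheaply, and repeats on the rejected pairs. Our contributions are the following.

- **The optimal rate under rank alone.** With a simulator, CIM uses $\widetilde O((S^{3/2}A+rS(S+A))/\epsilon^2)$ samples, and a lower bound matches this in $S$, $A$, $r$ and $\epsilon$. The saving over the tabular rate is of order $\min\{\sqrt S,S/r,A/r\}$. When $A\le\sqrt S$, the number of actions enters only through logarithms.
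- **An online guarantee with no reachability assumption.** CIM solves reward-free exploration in $\widetilde O((S^{3/2}A+H^2rS(S+A))/\epsilon^2+H^5SA/\epsilon)$ episodes of length $H$.
- **A polynomial-time estimator for arbitrary patterns.** Pairing two sampling designs gives a chi-square-type guarantee at the parametric rate on any set of pairs.
- **The optimal rate for arbitrary structure.** Over model classes of log-cardinality $d$, the worst-case cost is $\widetilde\Theta((S^{3/2}A+d)/\epsilon^2+S\sqrt{Ad}/\epsilon)$. Low-rank dynamic matrices avoid the last term.

## 2 Related Work

### 2.1 RL Algorithms

**Reward-free RL.** Jin et al. [2] formalized the problem and proved the tabular lower bound. For stationary dynamics and values in $[0,1]$, Zhang, Du and Ji [3] match it with $\widetilde O(S^2A/\epsilon^2)$ episodes. Ridel and Cohen [4] prove the tight lower bound for nonstationary dynamics. Guarantees for general model classes, such as [5], multiply the log-size of the class by a coverage parameter. Here that product can exceed $S^2A$. To our knowledge, the tabular bound was the best available under the rank assumption alone.

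**Sample collection.** Procedures that fill prescribed sampling requests appear in [6, 7]. Ours uses the staged Q-learning updates of Zhang, Zhou and Ji [8], which keep its overhead linear in $SA$.

### 2.2 Spectral Methods and Testing

**Low-rank RL.** Low-rank MDPs [9] factor the $SA\times S$ transition matrix. Another line [10, 11, 12] assumes low-rank action values or low Tucker rank, together with regularity conditions, and learns one reward. The example above satisfies none of these assumptions.

**Matrix estimation.** Jain and Orlitsky [13] learn one low-rank distribution by a regularized singular value decomposition (SVD). Adaptive sampling can replace incoherence assumptions in matrix completion [14, 15]. Nonuniform sampling is treated through smoothed marginals in [16] and through rank-one weights in [17]. We borrow the smoothing from [16] and the operator-norm constraint from the matrix Dantzig selector [18]. The new step is to combine two designs through trace duality.

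**Distribution testing.** Acharya, Daskalakis and Kamath [19] showed that a hypothesis accurate in chi-square can be verified with $O(\sqrt S/\epsilon^2)$ samples, and our test is a variant of theirs. Accuracy in total variation or Hellinger distance is not enough for this [20]. Our lower bounds use Paninski's construction [21] and the moment matching of [22, 23].

## 3 Notations and Problem Setup

### 3.1 Notations for RL

The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, an unknown initial distribution and an unknown stationary kernel $p$. For a pair $x=(s,a)$, write $p_x=p(\cdot\mid s,a)$ and $p_xV=\sum_jp_x(j)V(j)$. An episode reveals $x_1,\dots,x_H$ and $s_{H+1}$. As in [1], the value of a policy $\pi$ for a reward $R:\mathcal S\times\mathcal A\to[0,1]$ is $\mathbb E^\pi[\frac1H\sum_hR(x_h)]$. For a set $F$ of pairs, let
$$\operatorname{occ}(F)=\max_\pi\ \mathbb E^\pi\sum_{h=1}^H\mathbf 1[x_h\in F].$$

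**Definition 1 (Dynamic matrices [1]).** The dynamic matrix of state $j$ is $M^j(s,a)=p(j\mid s,a)$. The *dynamic rank* is $r=\max_j\operatorname{rank}M^j$.

**Definition 2 (Learning goals).** A learner with a simulator may draw from any $p_x$. Its output $\hat p$ is *$\epsilon$-accurate* if $\max_x\|\hat p_x-p_x\|_1\le\epsilon$. An online learner only plays episodes. Its output is a map from rewards to policies, which is *$\epsilon$-transferable* if it gives an $\epsilon$-optimal policy for all rewards simultaneously.

### 3.2 Notations for Spectral Methods

For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the operator, nuclear and Frobenius norms, and $\odot$ is the entrywise product. For a positive vector $v$, let $\|y\|_v^2=\sum_jy(j)^2/v(j)$. A *weight vector* $w\in\mathbb R^S$ satisfies $w(j)\ge1/S$ and $\sum_jw(j)\le36$.

Throughout, $C$ denotes an absolute constant that may change between uses. We set $L=\lceil C_0\log(2SAH/(\epsilon\delta))\rceil$ for a large constant $C_0$, with $H=1$ for a simulator. Tildes hide powers of $L$.

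## 4 Motivations

**What can rank alone save?** For a single known reward, it saves nothing in the worst case. In the usual hard instance [24], one of $\Theta(SA)$ pairs reaches a good state slightly more often than the others. That instance has dynamic rank at most two, so the agent cannot skip pairs. What analogy can reduce is the $S/\epsilon^2$ visits that a reusable model needs at each pair.

**Can the number of visits be fixed in advance?** Let all distributions $p_x$ be uniform except one, which is arbitrary. The dynamic rank is again at most two. If visit counts are fixed, the exception may be the least visited pair, so an accurate model needs $\Omega(S^2A/\epsilon^2)$ samples. The agent must therefore detect where its analogies fail. A test does this with about $\sqrt S/\epsilon^2$ visits per pair, provided that most inferences are accurate in a chi-square sense.

## 5 Certified Inference Model

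CIM obtains data through a routine $\mathsf{Collect}(n)$, which requests $n(x)$ fresh samples from each pair $x$. A simulator fills every request. Online, some requests may remain unfilled. A state is *served* if all requests at that state are filled.

The next two subsections use a guess $\rho$ for the rank and parameters $0<\theta\le\lambda\le1$.

### 5.1 Infer the Unresolved Pairs

Let $X$ be a nonempty set of pairs. Write $\deg(s)$ and $\deg(a)$ for the number of its pairs in row $s$ and in column $a$. Put
$$\alpha_s=1+\Big\lfloor\frac{S\deg(s)}{|X|}\Big\rfloor,\qquad \beta_a=1+\Big\lfloor\frac{A\deg(a)}{|X|}\Big\rfloor,$$
$$k=\Big\lceil\frac{288L^2\rho(1+S/A)}{\lambda\theta}\Big\rceil,\qquad m=\Big\lceil\frac{kSA}{|X|}\Big\rceil.$$
We use the *product design* $n_1(s,a)=k\alpha_s\beta_a$ and the *targeted design* $n_2=m\mathbf 1_X$. Their sum $n$ satisfies
$$\sum_an(s,a)\le4kA\alpha_s,\qquad\sum_sn(s,a)\le4kS\beta_a,\qquad\sum_xn(x)\le8kSA.\tag{1}$$
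These bounds follow from $\sum_s\alpha_s\le2S$, $\deg(s)\le\alpha_s|X|/S$, their column versions, and $m\le2kSA/|X|$.

**Pilot sample.** Call $\mathsf{Collect}(n)$. Let $c_j(s)$ and $c_j(a)$ count the returned samples from row $s$ and from column $a$ that land in $j$. Set
$$f_j(s)=\frac{2c_j(s)}{kA\alpha_s}+\frac1S,\qquad g_j(a)=\frac{2c_j(a)}{kS\beta_a}+\frac1S .$$
By (1), $\sum_jf_j(s)\le9$ and $\sum_jg_j(a)\le9$.

**Main sample.** Call $\mathsf{Collect}(n)$ again, and let $U$ be the set of states served in both calls. Let $Y^j_1(x)$ count landings in $j$ among the first $n_1(x)$ samples of $x$. Let $Y_2^j(x)$ count them among the remaining $n_2(x)$.

**Completion.** For each $j$ and each scale $t\in\{1/S,2/S,4/S,\dots\}$ below $18$, restrict all matrices to the block
$$\mathcal B_{j,t}=\{s\in U:f_j(s)\le t\}\times\{a:g_j(a)\le t\}.$$
Let $\mathcal N$ divide entry $(s,a)$ by $\sqrt{\alpha_s\beta_a}$, and put $\tau=4\sqrt{k(S+A)tL}$. Let $B$ be the rank-$\rho$ truncated SVD of $\mathcal N(Y_1^j)$. Find a matrix $\widehat M^{j,t}$ satisfying the convex constraints
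$$\|\mathcal N(n_1\odot\widehat M^{j,t})-B\|_*\le4\rho\tau,\qquad\|\mathcal N(n_2\odot\widehat M^{j,t}-Y_2^j)\|\le\tau.\tag{2}$$

**Output.** Let $X_U$ be the pairs of $X$ whose state is in $U$. For $x\in X_U$, let $w_x(j)$ be the smallest scale $t$ with $x\in\mathcal B_{j,t}$, and let $\tilde q_x(j)=\widehat M^{j,t}(x)$ at that scale. Since $w_x(j)\le2f_j(s)+2g_j(a)$, the vector $w_x$ is a weight vector. The inference $q_x$ is the projection of $\tilde q_x$ onto the probability simplex in the norm $\|\cdot\|_{w_x}$.

### 5.2 Test Each Inference

Put $v=q_x+\lambda w_x$ and $m_0=\lceil300\sqrt S/\theta\rceil$. Let $y,y'$ be the empirical distributions of two independent batches of $m_0$ samples from $x$. Compute
$$G=\sum_j\frac{(y(j)-q_x(j))(y'(j)-q_x(j))}{v(j)}.$$
Repeat this $8L$ times, and accept if the median is at most $5\theta/4$.

### 5.3 Collect Samples Online

Online, a call to $\mathsf{Collect}(n)$ lasts $T$ episodes and keeps the first $n(x)$ transitions from each $x$. It initializes $W_h(x)=H$. At the start of an episode, let $F$ be the set of pairs with unfilled requests. The agent acts greedily for
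$$Q_h(x)=\min\{H,\mathbf 1[x\in F]+W_h(x)\},\qquad V_h(s)=\max_aQ_h(s,a),\qquad V_{H+1}=0.$$
The visits to each $(h,x)$ are split into stages of lengths $e_1=H$ and $e_{i+1}=e_i+\lfloor e_i/H\rfloor$. Let $\Sigma_i$ be the sum of the values $V_{h+1}(s_{h+1})$ observed in stage $i$. After the episode that completes this stage, update
$$W_h(x)\leftarrow\min\Big\{W_h(x),\ \frac{(1+1/H)\Sigma_i+2H^2L}{e_i}\Big\}.$$

### 5.4 CIM Algorithm

**Algorithm 1: $\mathsf{Certify}(\theta,\lambda,\rho)$.** Start with $X=\mathcal S\times\mathcal A$. While $X$ is nonempty:

1. Compute $q_x,w_x$ for $x\in X_U$. If some program (2) is not solved, return FAIL.
2. Request $16Lm_0$ samples from each pair of $X_U$. Test each pair whose request is filled.
3. Mark the accepted pairs *certified*, storing $q_x$. Mark the untested pairs of $X$ *abandoned*.
4. If more than $|X|/2$ pairs were rejected, return FAIL. Otherwise replace $X$ by the rejected pairs.

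**Algorithm 2: CIM.** For $\rho=1,2,4,\dots$, make the following pass. Stop at the first pass without a FAIL.

- *With a simulator,* run $\mathsf{Certify}(\epsilon^2/74,1,\rho)$ and output $\hat p_x=q_x$.
- *Online,* put $c=10^{-5}$, $I=\lceil\log_2(H/(c\epsilon^2))\rceil$ and, for a large constant $C_1$,
$$\Phi=S^{3/2}A+H^2\rho S(S+A),\qquad T=\big\lceil C_1L^4(\Phi/\epsilon^2+H^5SA/\epsilon)\big\rceil.$$
For each level $\theta_i=2^{-i}$, $0\le i\le I$, run $\mathsf{Certify}(\theta_i,\max\{\theta_i,1/H\},\rho)$. Let $\hat p_x$ be the inference stored at the finest level where $x$ was certified, or the uniform distribution if there is none. Answer each reward by dynamic programming in $\hat p$.

### 5.5 CIM As a Framework

Only the inference step uses the rank. Any estimator that produces probability vectors and weight vectors can replace it. The tests guarantee correctness, and the quality of the estimator determines the cost. Theorem 4 uses this with maximum likelihood.

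## 6 Theoretical Analysis on Complexities

### 6.1 Computational Complexity

**Theorem 1 (Computational complexity).** *With probability at least $1-\delta$, CIM runs in time polynomial in $S,A,H,1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* Theorem 2 bounds the number of samples. Apart from (2), the algorithm uses counting, SVDs, simplex projections and dynamic programming. Program (2) has at most $SA$ variables and a separation oracle given by the SVD. Its feasible set lies in a ball of polynomial radius.

When $\rho\ge r$, the proof of Lemma 1 shows that $M^j$ satisfies both constraints with a factor of two to spare. The feasible set then contains a ball of inverse-polynomial radius, and the ellipsoid method finds a point in polynomial time. We declare the program unsolved if this time limit is exceeded. ∎

### 6.2 Sample Complexity

**Theorem 2 (Sample complexity of CIM).** *Let $\epsilon,\delta\in(0,1)$, and consider any MDP, with dynamic rank $r$. Each of the following holds with probability at least $1-\delta$.*

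*(a) With a simulator, CIM returns an $\epsilon$-accurate model, and its number of samples is*
$$\widetilde O\Big(\frac{S^{3/2}A+rS(S+A)}{\epsilon^2}\Big).$$
*(b) Online, CIM returns an $\epsilon$-transferable output, and its number of episodes is*
$$\widetilde O\Big(\frac{S^{3/2}A+H^2rS(S+A)}{\epsilon^2}+\frac{H^5SA}{\epsilon}\Big).$$

*Proof sketch.* The product design preserves rank, so it controls the error in nuclear norm. The targeted design controls the error on $X$ in operator norm. The inner product of the two error matrices is a multiple of the squared error on $X$. This makes half of the inferences accurate enough to pass, so logarithmically many rounds suffice. Online, abandoned pairs have small occupancy under every policy. The full proof is in Appendix B.

**Theorem 3 (Lower bound).** *Let $2\le r\le\min\{S,A\}$, $S\ge C\log A$ and $\epsilon\le1/128$. Suppose that on every MDP of dynamic rank at most $r$, a learner returns an $\epsilon$-accurate model within $N$ simulator samples with probability at least $1/2$. Then*
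$$N\ge\frac{S^{3/2}A+rS(S+A)}{C\epsilon^2}.$$
*If $H\ge2\log_2S$, the same bound holds for the number of episodes needed for an $\epsilon$-transferable output.*

The proof is in Appendix C. The first term pays for finding an exception, and the second for learning the factors.

**Comparison with GIM and tabular methods.** The bound stated for GIM is $\widetilde O(\kappa^4rS^2\max\{S,A\}HD/\epsilon^2)$. It assumes incoherence, condition number $\kappa$ and diameter $D$. Take $S=A=n$, bounded rank and a polylogarithmic horizon. That bound and the tabular bound are both at least $n^3/\epsilon^2$, while the optimal rate is $\widetilde\Theta(n^{5/2}/\epsilon^2)$.

**Remark.** In the range of Theorem 3, part (a) is optimal up to logarithms. Part (b) is optimal up to logarithms when $H$ is polylogarithmic, and also whenever its term $S^{3/2}A/\epsilon^2$ dominates. We do not determine the best horizon dependence of the other terms. For very long horizons, the tabular bound of [3] is smaller.

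**Theorem 4 (Arbitrary structure).** *Suppose $p$ lies in a known finite class $\mathcal P$ with $\log|\mathcal P|\le d$. With a simulator, an $\epsilon$-accurate model can be learned with probability at least $1-\delta$ from*
$$\widetilde O\Big(\frac{S^{3/2}A+d}{\epsilon^2}+\frac{S\sqrt{Ad}}{\epsilon}\Big)$$
*samples. Conversely, let $A\ge2$, $S\ge C\log A$, $CS\le d\le S^2A$ and $\epsilon\le1/128$. Then some such class requires this many samples, up to logarithms, even for success probability $1/2$.*

The proof is in Appendix D, and its algorithm need not be efficient.

**Comparison with parameter counting.** Dynamic matrices have about $d=rS(S+A)$ parameters. For constant $r$ and $\epsilon$ and for $A=\sqrt S$, a class of this size can require $S^{9/4}$ samples up to logarithms. CIM needs only $\widetilde O(S^2)$.

### 6.3 Space Complexity

CIM stores counts, inferences and the tables $W_h$. This takes $\widetilde O(S^2A+SAH)$ numbers, plus the workspace of one convex program.

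## 7 Conclusion

Low rank of the dynamic matrices, with no further assumption, makes a transferable model polynomially cheaper than a table. Up to logarithms, the optimal cost with a simulator is $1/\epsilon^2$ samples per parameter plus $\sqrt S/\epsilon^2$ samples to verify each pair. The best online dependence on the horizon remains open, as does the case of approximately low rank.

# Appendix

## A Probability Tools

**Tapes.** In each call to $\mathsf{Collect}$, give every pair $x$ a fresh infinite tape of independent draws from $p_x$. The $i$-th visit to $x$ reads entry $i$. This produces the correct law and lets us define events using entries that may never be read.

**Fact 1.** Let $X_i\in[0,b]$ be adapted, with conditional means $\mu_i$, and let $\eta>0$. With probability at least $1-e^{-L}$, for all $n$,
$$\sum_{i\le n}\mu_i\le(1+\eta)\Big(\sum_{i\le n}X_i+bL/\eta\Big).$$
Indeed, convexity shows that $\exp(\sum_i[(1-e^{-\eta})\mu_i-\eta X_i]/b)$ is a supermartingale. Apply Ville's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$.

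**Fact 2 (Matrix Bernstein [25]).** Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le1$. Suppose $\|\sum\mathbb EZ_iZ_i^\top\|$ and $\|\sum\mathbb EZ_i^\top Z_i\|$ are at most $\nu$. Then
$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2}{2\nu+2u/3}\Big).$$
For $\nu\ge L$ and $u=2\sqrt{\nu L}$, the right side is at most $(d_1+d_2)e^{-L}$.

Through the first pass with $\rho\ge r$, the failure probabilities below sum to at most $\operatorname{poly}(S,A,H,1/\epsilon,L)e^{-L}$. We choose $C_1$ first and then $C_0$, so that this sum is at most $\delta$. The same choice ensures that $\log T$ and the numbers of scales, rounds and levels are at most $L$. The lemmas of Appendix B are stated on the event that none of these failures occurs.

## B Proof Details of Theorem 2

### B.1 Inference and testing

**Lemma 1 (Inference on any pattern).** *If $\rho\ge r$, every program (2) is feasible, and*
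$$\sum_{x\in X_U}\|q_x-p_x\|_{w_x}^2\le\lambda\theta|X|/2 .$$

*Proof.* Let $U_0\supseteq U$ be the states served in the pilot call. Apply Fact 1 with $\eta=1$ to the kept samples of each row and of each column. Since $k\ge2L(1+S/A)$, for all $j$, all $s\in U_0$ and all $a$,
$$\sum_{a'}n(s,a')M^j(s,a')\le2c_j(s)+2L\le kA\alpha_sf_j(s),$$
$$\sum_{s'\in U_0}n(s',a)M^j(s',a)\le2c_j(a)+2L\le kS\beta_ag_j(a).$$

Condition on the pilot call, and fix $j$ and $t$. First consider the block defined with $U_0$ in place of $U$, and compute $Y_1^j,Y_2^j$ from the full tapes.

For $i=1,2$, the matrix $\mathcal N(Y_i^j-n_i\odot M^j)$ is a sum of independent centered matrices, one per tape entry. Each summand is supported on a single entry, of magnitude at most one. Both variance matrices are therefore diagonal. By the two inequalities above and $\alpha_s,\beta_a\ge1$, their entries are at most $kAt$ and $kSt$ respectively. Fact 2 with $\nu=k(S+A)t\ge L$ gives
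$$\|\mathcal N(Y_i^j-n_i\odot M^j)\|\le\tau/2,\qquad i=1,2.\tag{3}$$
Deleting rows cannot increase an operator norm. Hence (3) also holds on $\mathcal B_{j,t}$, however $U$ depends on the tapes. We now work on that block.

The matrix $\mathcal N(n_1\odot M^j)$ is obtained by rescaling rows and columns of $M^j$, so it has rank at most $\rho$. By (3) and the optimality of the truncated SVD, it is within $\tau$ of $B$ in operator norm. The difference has rank at most $2\rho$, so its nuclear norm is at most $2\rho\tau$. Thus $M^j$ satisfies (2) with both right sides halved.

Let $\Delta=\widehat M^{j,t}-M^j$. The triangle inequality gives
$$\|\mathcal N(n_1\odot\Delta)\|_*\le6\rho\tau,\qquad\|\mathcal N(n_2\odot\Delta)\|\le3\tau/2.$$
The weights $\alpha_s\beta_a$ cancel in the inner product of these two matrices. By trace duality,
$$km\sum_{x\in X\cap\mathcal B_{j,t}}\Delta(x)^2=\big\langle\mathcal N(n_1\odot\Delta),\,\mathcal N(n_2\odot\Delta)\big\rangle\le9\rho\tau^2=144\rho k(S+A)tL .$$
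Divide by $kmt$, and sum over the $S$ destinations and at most $L$ scales. This gives
$$\sum_{x\in X_U}\|\tilde q_x-p_x\|^2_{w_x}\le\frac{144\rho S(S+A)L^2}{m}\le\frac{\lambda\theta|X|}2 .$$
Projection onto the simplex does not increase the distance to $p_x$. ∎

**Lemma 2 (Test).** *Let $v=q_x+\lambda w_x$ and $\chi=\|p_x-q_x\|_v^2$. The test accepts if $\chi\le\theta$ and rejects if $\chi>2\theta$.*

*Proof.* Condition on $q_x,w_x$, and compute the test from the full tape. With entrywise operations, put $u=(p_x-q_x)/\sqrt v$, $\xi=(y-p_x)/\sqrt v$ and $\xi'=(y'-p_x)/\sqrt v$. Then
$$G=\chi+\langle u,\xi\rangle+\langle u,\xi'\rangle+\langle\xi,\xi'\rangle .$$
The last three terms are centered and uncorrelated. If $\Gamma$ is the covariance of $\xi$, it follows that $\operatorname{Var}G\le2\chi\|\Gamma\|_F+\|\Gamma\|_F^2$.

We have $0\preceq\Gamma\preceq\operatorname{diag}(p_x/v)/m_0$. Since $v\ge q_x$ and $v\ge\theta/S$,
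$$\|p_x/v\|_2\le\|q_x/v\|_2+\|u/\sqrt v\|_2\le\sqrt S+\sqrt{S\chi/\theta}.$$
Put $\zeta=\max\{\theta,\chi\}$. Then $\|\Gamma\|_F\le\zeta/150$, so $\operatorname{Var}G\le\zeta^2/64$.

By Chebyshev's inequality, $|G-\chi|\le\zeta/4$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-L}$. Both claims follow. ∎

**Lemma 3 (Certification).** *For every $\rho$, each certified pair satisfies*
$$\|q_x-p_x\|^2_{q_x+\lambda w_x}\le2\theta.\tag{4}$$
*If $\rho\ge r$, then $\mathsf{Certify}$ does not fail.*

*Proof.* Inequality (4) follows from Lemma 2. A rejected pair has $\chi>\theta$, and therefore $\|q_x-p_x\|_{w_x}^2>\lambda\theta$. When $\rho\ge r$, Lemma 1 allows at most $|X|/2$ such pairs. ∎

**Proof of Theorem 2(a).** By Lemma 3, CIM stops with $\rho<2r$. Cauchy–Schwarz and (4) give $\|q_x-p_x\|_1^2\le37\cdot2\theta=\epsilon^2$. A pass has at most $L$ rounds. By (1), each round uses at most $16kSA+16Lm_0SA$ samples. Summing over the passes gives the bound. ∎

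### B.2 Online collection

**Lemma 4 (Unfilled requests).** *Let $F$ be the set of unfilled pairs after $\mathsf{Collect}(n)$, and let $F^+$ be the set of all pairs at unserved states. Then*
$$\operatorname{occ}(F)\le\frac{C\big(\sum_xn(x)+SAH^4L^2\big)}T,\qquad\operatorname{occ}(F^+)\le H\operatorname{occ}(F).$$

*Proof.* In this proof, a superscript $t$ denotes episode $t$. The sets $F^t$ and the functions $V_h^t$ decrease with $t$.

Apply Fact 1 with $b=H$ and $\eta=1/H$ to each stage. For a stage completed before episode $t$, monotonicity gives
$$e_i\,p_xV^t_{h+1}\le(1+1/H)\Sigma_i+2H^2L.$$
Hence $W_h^t(x)\ge p_xV_{h+1}^t$. By backward induction, the mean of $V_1^t$ under the initial distribution is at least $\operatorname{occ}(F^t)\ge\operatorname{occ}(F)$. Put $\Lambda_h=\sum_tV_h^t(s_h^t)$. Another use of Fact 1 gives $T\operatorname{occ}(F)\le2\Lambda_1+2HL$.

To bound $\Lambda_1$, fix $(h,x)$ and sum $W_h^t(x)$ over its visits. The first stage contributes at most $H^2$. Stage $i+1$ contributes at most $(1+1/H)^2\Sigma_i+4H^2L$. There are $O(HL)$ stages, because $e_{i+1}\ge(1+\frac1{2H})e_i$. Therefore
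$$\Lambda_h\le\sum_t\mathbf 1[x_h^t\in F^t]+(1+1/H)^2\Lambda_{h+1}+CSAH^3L^2 .$$
Over all $h$ and $t$, pair $x$ contributes at most $n(x)+H$ to the indicators. Unrolling the recursion proves the first inequality.

For the second, modify any policy so that it plays an unfilled pair on first reaching an unserved state. This shows that the probability of reaching such a state is at most $\operatorname{occ}(F)$. An episode contains at most $H$ visits. ∎

**Lemma 5 (Simulation).** *Let $Z$ be a set of pairs. Suppose that for each $x\notin Z$, the vector $q_x=\hat p_x$ satisfies (4) with $\theta=\theta_x$ and $\lambda=\max\{\theta_x,1/H\}$. Suppose also that $\operatorname{occ}(Z)\le c\epsilon$ and that, for every policy,*
$$\Theta:=\mathbb E^\pi\sum_h\theta_{x_h}\mathbf 1[x_h\notin Z]\le2c\epsilon^2 .$$
*Then planning in $\hat p$ is $\epsilon$-transferable.*

*Proof.* Fix $x\notin Z$ and $V:\mathcal S\to[0,1]$. Put
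$$\Delta_x=\hat p_x-p_x,\qquad u=V-p_xV,\qquad\sigma^2=p_xu^2,\qquad y=\hat p_xu^2+36\lambda.$$
Since $|u|\le1$, Cauchy–Schwarz and (4) bound both $|\Delta_xu|$ and $|\Delta_xu^2|$ by $\sqrt{2\theta y}$. The second bound gives $y\le\sigma^2+36\lambda+\theta+y/2$, so $y\le2\sigma^2+74\lambda$. The first then gives
$$|\Delta_xV|\le13\sqrt{\theta_x(\sigma^2+\theta_x+1/H)}.\tag{5}$$

Fix a reward and a deterministic Markov policy. Let $\widehat V_h\in[0,1]$ be its value functions in $\hat p$, with reward $R/H$ per step. Taking expectations in the true MDP, put
$$\mathcal E=\mathbb E^\pi\sum_h|\Delta_{x_h}\widehat V_{h+1}|.$$
By telescoping, the values of the policy in $p$ and in $\hat p$ differ by at most $\mathcal E$.

Let $\sigma_h^2$ be the variance of $\widehat V_{h+1}$ under $p_{x_h}$. Shifting the index and using the Bellman equation in $\hat p$ gives
$$\mathbb E^\pi\sum_h\sigma_h^2\le\mathbb E^\pi\sum_h\big[\widehat V_h(s_h)^2-(p_{x_h}\widehat V_{h+1})^2\big]\le2\,\mathbb E^\pi\sum_h\Big[\frac1H+|\Delta_{x_h}\widehat V_{h+1}|\Big]=2+2\mathcal E.$$
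Use the trivial bound $1$ on $Z$, and use (5) and Cauchy–Schwarz elsewhere. We obtain
$$\mathcal E\le c\epsilon+13\sqrt{\Theta(3+2\mathcal E+\Theta)}\le c\epsilon+0.06\,\epsilon\,(2+\mathcal E/2).$$
Thus $\mathcal E\le\epsilon/2$. Apply this to an optimal policy of $p$ and to an optimal policy of $\hat p$. ∎

**Proof of Theorem 2(b).** CIM stops with $\rho<2r$, and a pass uses at most $3L^2T$ episodes. This gives the stated cost.

For correctness, consider the final pass. At each level, every pair is either certified or abandoned. Let $Z_i$ be the pairs abandoned at level $i$.

An inference call at this level requests at most $CL^2H\rho S(S+A)/\theta_i$ samples, and causes abandonment only at unserved states. A testing call requests at most $CLS^{3/2}A/\theta_i$ samples, and causes abandonment only of unfilled pairs. Summing Lemma 4 over at most $L$ rounds gives
$$\operatorname{occ}(Z_i)\le\frac{CL^3(\Phi/\theta_i+H^5SA)}{T}.$$

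Let $i_0$ be the largest $i\le I$ with $\Phi/\theta_i\le\Phi+H^5SA$; the index $i=0$ qualifies. Put $Z=Z_{i_0}$. For large $C_1$, we have $\operatorname{occ}(Z)\le c\epsilon$. For $i>i_0$, we have $\theta_i\operatorname{occ}(Z_i)\le CL^3\Phi/T$.

For $x\notin Z$, let $\theta_x$ be its finest certified level. Either this is level $I$, or $x$ was abandoned at the next level. Hence
$$\theta_x\le\theta_I+\sum_{i>i_0}2\theta_i\mathbf 1[x\in Z_i].$$
It follows that $\Theta\le H\theta_I+CL^4\Phi/T\le2c\epsilon^2$, and Lemma 5 applies. ∎

## C Proof Details of Theorem 3

In the lower bounds, each pair has one tape for the whole run. We stop the learner after its budget $N$.

**Lemma 6 (A hidden pair).** *Let $J$ be uniform among $K$ candidate pairs, and assume the following.*

- *Given $J$, the tapes are independent. Candidates other than $J$ have tapes with a common law $\nu$, and noncandidates have fixed laws.*
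- *The first $m$ entries $\Xi$ of tape $J$ have a fixed law, within total variation $\xi$ of their law under $\nu$.*
- *A random variable $z$ is independent of the tuple formed by $J$, $\Xi$, the other tapes and the learner's coins.*

*A learner that reads at most $N$ candidate entries and then sees $z$ names $J$ with probability at most*
$$\frac N{K(m+1)}+\frac1K+\xi .$$

*Proof.* Consider the event that the learner requests entry $m+1$ of tape $J$ or names $J$. It is determined by $J$, $\Xi$, the other tapes, the coins and $z$. Giving tape $J$ the law $\nu$ therefore changes its probability by at most $\xi$. After this change, the run is independent of $J$. It reads more than $m$ entries from at most $N/(m+1)$ candidates, and it names at most one. ∎

**The MDPs.** Let $\ell$ be the largest power of two at most $S/4$, and put $\gamma=64\epsilon\le1/2$. Episodes start at the root of a binary tree with $\ell$ leaves. One action moves left, and all others move right. There are $2\ell$ absorbing states $(i,\pm)$. Any remaining states are absorbing and unreachable. A pair $x$ at a leaf has
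$$p_x(i,\pm)=\frac{1\pm\gamma\sigma_x(i)}{2\ell},\qquad\sigma_x\in\{0\}\cup\{-1,1\}^\ell .$$
Put $c_0=10^{-4}$. We use two random families, with $J$ uniform among the candidates.

- *Family I.* All $K=\ell A$ leaf pairs are candidates. The vector $\sigma_J$ has uniform signs, and all others are zero. Take $m=\lfloor c_0\sqrt\ell/\gamma^2\rfloor$.
- *Family II.* The candidates are all leaves with $r-1$ fixed actions, or $\min\{r-1,\ell\}$ fixed leaves with all actions, whichever set is larger. Then $K\ge r(S+A)/32$. All candidates have independent uniform signs, and other leaf pairs have $\sigma_x=0$. Take $m=\lfloor c_0\ell/\gamma^2\rfloor$.

The dynamic matrix of $(i,\pm)$ is a matrix with constant rows plus a perturbation. The perturbation occupies one entry, or at most $r-1$ rows or columns. Every other dynamic matrix has at most one nonzero row. So the dynamic rank is at most $r$.

**The tapes are nearly indistinguishable.** In Family II, Lemma 6 applies with $\xi=0$. In Family I, let $\sigma,\sigma'$ be independent uniform sign vectors. The chi-square divergence of the law of $\Xi$ from that of uniform samples satisfies
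$$1+\chi^2=\mathbb E\big(1+\gamma^2\langle\sigma,\sigma'\rangle/\ell\big)^m\le\exp\big(m^2\gamma^4/(2\ell)\big)\le e^{c_0^2/2}.$$
Hence $\xi\le0.01$.

**A reward that does not reveal $J$.** Given $\Xi$, the coordinates of $\sigma_J$ are independent. Their means are $b_i=\tanh(D_i\operatorname{artanh}\gamma)$, where $D_i$ is the count of $(i,+)$ minus the count of $(i,-)$ in $\Xi$. In both families $m\gamma^2/\ell\le c_0$, so
$$\mathbb Eb_i^2\le4\gamma^2\big(m/\ell+m^2\gamma^2/\ell^2\big)\le8c_0 .$$
Given $\Xi$, couple each $\sigma_J(i)$ independently with a uniform sign $z_i$, so that they disagree with probability $|b_i|/2$. Then $z$ is uniform given $\Xi$, and it has the independence required by Lemma 6.

By Markov's inequality, $\langle\sigma_J,z\rangle\ge\ell/2$ except with probability $4\sqrt{2c_0}<0.06$. For $x\ne J$, the vector $\sigma_x$ is independent of $z$. By Hoeffding's inequality, $\langle\sigma_x,z\rangle\le\ell/4$ for all such $x$, except with probability $Ke^{-\ell/32}\le0.01$.

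Define $R_z(i,\pm)=(1\pm z_i)/2$, with reward zero at all other states. A leaf pair has
$$p_xR_z=\frac12+\frac{\gamma\langle\sigma_x,z\rangle}{2\ell}.$$
On the two events above, this quantity at $J$ exceeds its value at every other leaf pair by at least $\gamma/8=8\epsilon$.

**Conclusion.** On these events, an $\epsilon$-accurate model identifies $J$ as the leaf pair maximizing $\hat p_xR_z$.

Online, each episode reads one leaf sample and spends at least half of its steps in an absorbing state. A policy that plays $J$ with probability at most $1/2$ therefore loses at least $2\epsilon$ under $R_z$. The probability of playing each leaf pair can be computed from the known tree. So an $\epsilon$-transferable output also identifies $J$.

By Lemma 6, the success probability is at most $N/(K(m+1))+1/K+0.08$. Since $K\ge10$, success probability $1/2$ requires $N\ge K(m+1)/10$. Family I gives $\Omega(S^{3/2}A/\epsilon^2)$, and Family II gives $\Omega(rS(S+A)/\epsilon^2)$. ∎

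## D Proof Details of Theorem 4

### D.1 Upper bound

Run $\mathsf{Certify}$ with $\lambda=1$ and $\theta=\epsilon^2/74$, replacing the inference step as follows. Put
$$N=\frac{64(d+L)}\theta+8S\sqrt{\frac{AL(d+L)}\theta},\qquad m=\Big\lceil\frac N{|X|}\Big\rceil .$$
Draw $m$ samples from each $x\in X$. Let $y_x$ be their empirical distribution, and let $\bar p$ maximize the likelihood over $\mathcal P$.

For $p'\in\mathcal P$, put $h(p')=\sum_{x\in X}\|\sqrt{p'_x}-\sqrt{p_x}\|_2^2$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that $p'$ is at least as likely as $p$ with probability at most $e^{-mh(p')/2}$. Hence $h(\bar p)\le2(d+L)/m$, except with probability $e^{-L}$.

Put $\eta=\sqrt{L/m}$. The Chernoff bound and the inequality $\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2$ give $|\sqrt{y_x(j)}-\sqrt{p_x(j)}|\le\eta$, except with probability $2e^{-L}$ per entry. Define $\sqrt{\tilde q_x(j)}$ by clipping $\sqrt{\bar p_x(j)}$ to the interval $\sqrt{y_x(j)}\pm\eta$. Clipping does not increase the distance to $\sqrt{p_x(j)}$, and it makes this distance at most $2\eta$.

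Since $\tilde q_x\le\bar p_x+y_x$, the vector $w_x=\tilde q_x+1/S$ is a weight vector. Entrywise,
$$(\sqrt{\tilde q_x}+\sqrt{p_x})^2\le8(\tilde q_x+\eta^2)\le8(1+S\eta^2)w_x.$$
Consequently,
$$\sum_{x\in X}\|\tilde q_x-p_x\|^2_{w_x}\le8(1+S\eta^2)h(\bar p)\le16|X|\Big(1+\frac{S^2AL}N\Big)\frac{d+L}N\le\frac{\theta|X|}2 .$$
After projection onto the simplex, this is the conclusion of Lemma 1. The rest of the proof of Theorem 2(a) applies, with at most $N+SA$ inference samples per round. ∎

### D.2 Lower bound

Family I has log-cardinality at most $d$ and gives the term $S^{3/2}A/\epsilon^2$. Family II, with any $\min\{\ell A,\lfloor d/\ell\rfloor\}$ leaf pairs as candidates, also has log-cardinality at most $d$ and gives the term $d/\epsilon^2$.

For the third term, put $k=\lfloor d/(2SAL)\rfloor$. We may assume $L^4\le k\le\epsilon^2S/L^4$. Outside this range, one of the first two terms dominates up to logarithms. Set
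$$\gamma=16\epsilon,\qquad b=\frac{\sqrt{k/S}}{2\gamma L^2}.$$
Then $b\le1/2$, $bS\ge\sqrt S$ and $k/(bS)\le\epsilon/4$.

**Matching moments.** On polynomials $P$ of degree at most $L$, define
$$\phi(P)=\tfrac12P(b+b\gamma)+\tfrac12P(b-b\gamma)-P(b).$$
Markov's polynomial inequality states that $\|P'\|_\infty\le2L^2\|P\|_\infty$ on $[0,1]$. Applying it twice gives
$$|\phi(P)|\le2b^2\gamma^2L^4\|P\|_\infty=\frac k{2S}\|P\|_\infty.$$
By duality and Carathéodory's theorem, $\phi$ is represented by a signed measure on $[0,1]$ with at most $L+2$ atoms and total variation at most $k/(2S)$. Since $\phi(1)=0$, we can write this measure as $\eta(\mu_0-\mu_1)$, with probability measures $\mu_0,\mu_1$ and $\eta\le k/(4S)$. The distributions
$$\nu_0=\frac{\delta_b+\eta\mu_0}{1+\eta},\qquad\nu_1=\frac{\frac12\delta_{b+b\gamma}+\frac12\delta_{b-b\gamma}+\eta\mu_1}{1+\eta}$$
then have the same first $L$ moments.

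**The class.** Choose $J$ uniformly among all $SA$ pairs. Give $J$ a vector of $S$ independent masses from $\nu_1$, and give every other pair such a vector from $\nu_0$. Normalize each vector to obtain $p_x$, using the uniform distribution if the vector is zero.

By Chernoff bounds, the following holds with probability at least $0.99$. Every pair has at most $k$ masses drawn from $\mu_0$ or $\mu_1$, and $J$ has at least $S/3$ masses equal to each of $b\pm b\gamma$. Let $\mathcal P$ consist of the kernels arising on this event. Then
$$\log|\mathcal P|\le SAk\log\big(1+S(L+2)\big)+S+\log(SA)\le d .$$

In each such kernel, every pair other than $J$ is within $2k/(bS)\le\epsilon/2$ of uniform in $\ell_1$. The total mass of $J$ is at most $4bS/3$. Pairing its high and low coordinates shows that $p_J$ is at least $\gamma/2=8\epsilon$ from uniform. So an $\epsilon$-accurate model identifies $J$.

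**Indistinguishability.** Draw a Poisson count whose mean has law $\nu_0$ or $\nu_1$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $L$ agree, so the two laws differ in $\ell_1$ by at most $\sum_{n>L}2^n/n!\le1/(100S)$. The laws of the two vectors of $S$ counts are therefore within total variation $0.01$.

Given the masses, listing the Poisson points in random order produces independent draws from the normalized vector. In either case, the total mass is at least $2bS/3$ with probability at least $0.99$. Since $bS\ge\sqrt S$ is large, there are at least $m=\lfloor bS/2\rfloor$ points with probability at least $0.98$. The laws of the first $m$ tape entries are thus within total variation $0.05$.

Lemma 6, with $K=SA$ and constant $z$, now shows that success probability $1/2$ on $\mathcal P$ requires
$$N\ge\frac{SA(m+1)}{10}\ge\frac{SA\sqrt{kS}}{40\gamma L^2}=\widetilde\Omega\Big(\frac{S\sqrt{Ad}}\epsilon\Big).\qquad∎$$
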